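# Treatment Effect Risk When Sicker Patients Gain No More: Is Independence the Worst Case?

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional value at risk (CVaR) of individual treatment effects is not identified, and narrowing its range takes subject knowledge. One such piece of knowledge is that a treatment works no better for those who would fare worse without it. We formalize this by requiring the effect to be stochastically increasing in the untreated outcome. The variance of the effect is then largest when the two are independent, in which case deconvolution recovers the effect distribution. We ask whether independence also maximizes the CVaR, and we characterize the control distributions for which it does. They include all geometrically infinitely divisible laws with finite variance. Among log-concave laws they are exactly the asymmetric Laplace laws, so deconvolution understates the worst case for Gaussian outcomes. We then give an explicit upper bound for all outcomes with exponential moments. For Gaussian arms it equals the average effect plus $\kappa(\alpha)\sqrt{\sigma_1^2-\sigma_0^2}$, with an explicit constant that we prove to be optimal.

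## 1 Introduction and Motivation

A treatment that helps on average can still harm a minority. Kallus [2023] measures this danger by the CVaR of the individual treatment effect (ITE) and bounds it through the conditional average treatment effect. Nussli and Roth [preprint] study the complementary average of conditional CVaRs and enclose it in an interval $[\psi_{lb},\psi_{ub}]$. They also compute its value $\psi_{id}$ under conditionally independent potential outcomes.

To choose a position in this interval, Nussli and Roth appeal to domain knowledge. Their example is that chemotherapy does not work better in severe cases, which they take as a reason to move towards $\psi_{lb}$. This reason concerns the dependence between the *effect* and the untreated outcome, and it does not make the two potential outcomes co-monotonic. It is therefore natural to ask how much treatment risk it leaves possible.

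The closest earlier work assumes either more or something different. Heckman et al. [1997] and Post and van den Heuvel [2022] take the effect to be independent of the untreated outcome, which identifies its distribution by deconvolution. Fan and Park [2010] leave the dependence unrestricted. Frandsen and Lefgren [2021] impose positive dependence between the two potential outcomes, and Kim [2014] restricts their joint support. Two existing upper bounds do apply to our question: $\psi_{id}$, and the variance bound of Kallus [2023, Theorem 3.4]. To our knowledge, the identified set under this assumption has not been studied.

In this work, we show that for log-concave control outcomes the assumption is testable and makes $\psi_{lb}$ sharp. For the upper endpoint, the obvious candidate is the deconvolution value, and we determine exactly when it is correct. We then derive a general upper bound that improves on the variance bound, and we prove that it is optimal among bounds that depend only on the ratio of the two moment generating functions.

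Sections 1.1 and 1.2 give the setting and the problem. Section 2 contains the results, Section 3 compares them with existing bounds, and Section 4 concludes. Longer proofs are in the Appendix.

### 1.1 Setting

Let $Y^{(0)},Y^{(1)}$ be potential outcomes with finite variances, let $X$ be covariates, and let $\delta=Y^{(1)}-Y^{(0)}$. Large outcomes are bad. We assume unconfoundedness and overlap, so the law of each potential outcome given $X$ is identified.

Until Remark 3 we work within one stratum $X=x$. There we write $Y_0,Y_1$ for the outcomes and $F_0,F_1$ for their laws, with $F_0$ non-degenerate, and we set

$$\tau=\mathbb E\delta,\qquad s^2=\operatorname{Var}(Y_1)-\operatorname{Var}(Y_0).$$

The level $\alpha\in(0,1)$ always denotes the size of the tail:

$$\mathrm{CVaR}_\alpha(Z)=\frac1\alpha\int_{1-\alpha}^1F_Z^{-1}(u)\,du .$$

**Notation.** We identify a law with its distribution function and write $S_0=1-F_0$. Convolution is denoted by $*$, and $\hat\mu(\omega)=\int e^{i\omega y}\mu(dy)$. We put $C_Z(y)=\mathbb E(Z-y)_+$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $k(\alpha)=\phi(\Phi^{-1}(\alpha))/\alpha$ is the standard normal CVaR. Finally,

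$$\mathrm{kl}(\pi\|p)=\pi\log\frac\pi p+(1-\pi)\log\frac{1-\pi}{1-p}.$$

### 1.2 Problem Definition

We express that sicker patients gain no more through positive regression dependence [Lehmann, 1966].

**Assumption M.** For every $r$, the probability $\mathbb P(\delta>r\mid Y_0=y)$ is non-decreasing in $y$.

Equivalently, the joint law can be realized as

$$\delta=d(Y_0,V),\qquad V\text{ independent of }Y_0,\qquad d(\cdot,v)\text{ non-decreasing}. \tag{1}$$

To obtain (1), take $d$ to be the conditional quantile function. We call a coupling of $F_0$ and $F_1$ *admissible* if it satisfies Assumption M. Mixtures of admissible couplings are admissible, so the possible values of $\mathrm{CVaR}_\alpha(\delta)$ form an interval. We denote its endpoints by $L_\alpha(F_0,F_1)$ and $U_\alpha(F_0,F_1)$.

Every admissible coupling satisfies

$$\operatorname{Var}(\delta)=s^2-2\operatorname{Cov}(\delta,Y_0)\le s^2. \tag{2}$$

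If $F_1=F_0*\nu$ for a law $\nu$, drawing $\delta\sim\nu$ independently of $Y_0$ is admissible and gives equality in (2). Independence is thus the worst case for the variance. We ask whether it is also the worst case for treatment risk, that is, whether $U_\alpha=\mathrm{CVaR}_\alpha(\nu)$, and what replaces this value when it is not.

## 2 Main Results

Section 2.1 settles the role of independence. Section 2.2 gives the general upper bound and its optimality.

### 2.1 Partial Identification and the Role of Independence

We begin with the lower endpoint. Call a law $G$ an *expansion* of $F_0$ if $G^{-1}-F_0^{-1}$ is non-decreasing. This is the dispersive order. For mixtures of translates of $F_0$, the next lemma is due to Lewis and Thompson [1981].

**Lemma 1.** *If $F_0$ has a log-concave density, every mixture of expansions of $F_0$ is an expansion of $F_0$.*

*Proof.* See Appendix 5.2. □

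**Theorem 1.** *Let $F_0$ have a log-concave density. An admissible coupling exists if and only if $F_1$ is an expansion of $F_0$. In that case*

$$L_\alpha(F_0,F_1)=\mathrm{CVaR}_\alpha(Y_1)-\mathrm{CVaR}_\alpha(Y_0),$$

*and the co-monotonic coupling attains this value.*

*Proof.* Under (1), the law of $Y_0+d(Y_0,v)$ is an expansion for each $v$. By Lemma 1, so is $F_1$. Conversely, let $q=F_1^{-1}-F_0^{-1}$ be non-decreasing. The co-monotonic coupling has $\delta=q(F_0(Y_0))$, so it is admissible and its CVaR is $\alpha^{-1}\int_{1-\alpha}^1q$. This is the stated value. By sub-additivity of the CVaR, no coupling gives less. □

**Remark 1.** Averaging over strata shows that $\psi_{lb}$ is sharp under these conditions. Theorem 2 of Nussli and Roth asserts that co-monotonicity alone attains $\psi_{lb}$, but a further condition is needed. If $Y_0$ and $Y_1$ are uniform on $\{-2,0,2\}$ and $\{-2,1,2\}$, the co-monotonic effect has $\mathrm{CVaR}_{1/3}=1$, whereas $\psi_{lb}=0$.

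The upper endpoint is governed by Hoeffding's covariance kernel

$$H_t(y)=\operatorname{Cov}\big(\mathbb 1_{Y_0>t},\mathbb 1_{Y_0>y}\big)=\min\{S_0(t)F_0(y),\,F_0(t)S_0(y)\}.$$

**Theorem 2.** *For any non-degenerate $F_0$ with finite variance, the following are equivalent.*

*(a) $U_\alpha(F_0,F_0*\nu)=\mathrm{CVaR}_\alpha(\nu)$ for every law $\nu$ with finite variance and every $\alpha\in(0,1)$.*

*(b) For every $t$ there is a finite non-negative measure $K_t$ such that the measure $F_0*K_t$ has density $H_t$.*

*Proof.* See Appendix 5.2. □

Condition (b) involves only the control arm, and it can be decided for the usual families. A law $F_0$ is *geometrically infinitely divisible* [Klebanov et al., 1984] if for every $p\in(0,1)$ there is a law $G_p$ with

$$F_0=pG_p+(1-p)\,G_p*F_0. \tag{3}$$

An *asymmetric Laplace* law is the law of $c_0+c_1E_1-c_2E_2$, where $E_1,E_2$ are independent standard exponentials and $c_1,c_2\ge0$ are not both zero.

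**Corollary 1.** *Let $F_0$ be as in Theorem 2.*

*(i) Property (a) holds if $F_0$ is a translate of a geometrically infinitely divisible law.*

*(ii) If $F_0$ has a log-concave density, (a) holds if and only if $F_0$ is asymmetric Laplace.*

*(iii) Property (a) fails if $F_0$ has a density with a bounded continuous derivative.*

*Proof.* See Appendix 5.2. □

Part (i) covers geometric counts and all mixtures of exponential laws with finite variance [Pillai and Sandhya, 1990]. Gamma and Weibull laws with shape at most one are such mixtures. Part (iii) covers Gaussian, logistic and log-normal outcomes.

**Example 1.** Let $Y_0$ and $Y_1$ be exponential with means $1$ and $\theta>1$. Then $F_1=F_0*\nu$, where $\nu$ has an atom of mass $1/\theta$ at zero and is otherwise exponential with mean $\theta$. By Theorems 1 and 2, the identified set is the closed interval with endpoints

$$L_\alpha=(\theta-1)\Big(1+\log\frac1\alpha\Big),\qquad U_\alpha=\begin{cases}\theta\big(1+\log\frac{\theta-1}{\theta\alpha}\big),&\alpha\le1-1/\theta,\\[2pt] (\theta-1)/\alpha,&\alpha>1-1/\theta.\end{cases}$$

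### 2.2 An Optimal Bound for General Outcomes

We next give a bound that needs neither condition (b) nor the existence of a deconvolution. Suppose that both moment generating functions are finite on an open interval containing zero. For $\lambda$ in this interval, put

$$\Lambda(\lambda)=\log\frac{\mathbb Ee^{\lambda Y_1}}{\mathbb Ee^{\lambda Y_0}},\qquad J(\lambda)=\lambda\Lambda'(\lambda)-\Lambda(\lambda).$$

For $j\ge0$, let $\pi_p(j)$ be the largest $\pi\in[p,1]$ with $\mathrm{kl}(\pi\|p)\le j$. Define

$$T_p(\lambda)=\frac1\lambda\Big(\Lambda(\lambda)+\log\frac{\pi_p(J(\lambda))}p\Big),\qquad B_\alpha=\min\Big\{\inf_{\lambda>0}T_\alpha(\lambda),\ \inf_{\lambda<0}\frac{\tau-(1-\alpha)T_{1-\alpha}(\lambda)}\alpha\Big\}. \tag{4}$$

All these quantities are identified.

**Theorem 3.** *If an admissible coupling exists, then $J\ge0$ and $U_\alpha(F_0,F_1)\le B_\alpha$.*

*Proof.* Fix an admissible coupling on a space that also carries an independent uniform variable. For $\lambda\ne0$, let $Q$ and $P$ be the probability measures with densities proportional to $e^{\lambda Y_0}$ and $e^{\lambda Y_1}$. Then $dP/dQ=e^{\lambda\delta-\Lambda(\lambda)}$. By Hölder's inequality, both outcomes are integrable under both measures.

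The likelihood ratio of $Y_0$ under $P$ against $Q$ is $\mathbb E[e^{\lambda\delta-\Lambda(\lambda)}\mid Y_0]$. By Assumption M, it is a non-decreasing function of $\lambda Y_0$. Chebyshev's association inequality gives $\lambda\mathbb E_PY_0\ge\lambda\mathbb E_QY_0$. Since $\Lambda'(\lambda)=\mathbb E_PY_1-\mathbb E_QY_0$, the relative entropy satisfies

$$0\le\mathrm{KL}(P\|Q)=\lambda\,\mathbb E_P(Y_1-Y_0)-\Lambda(\lambda)\le J(\lambda).$$

For any event $E$ with $Q(E)=p$, data processing gives $\mathrm{kl}(P(E)\|p)\le J(\lambda)$. Together with Jensen's inequality, this yields

$$p\exp\big(\lambda\,\mathbb E_Q[\delta\mid E]-\Lambda(\lambda)\big)\le P(E)\le\pi_p(J(\lambda)). \tag{5}$$

Let $a=\mathrm{CVaR}_\alpha(\delta)$, and let $b=(\tau-\alpha a)/(1-\alpha)$ be the mean of the lower $(1-\alpha)$-tail.

If $\lambda>0$, Assumption M makes $\delta$ stochastically larger under $Q$ than under $\mathbb P$. Take $E$ to be an upper $\alpha$-tail event of $\delta$ under $Q$. Then $\mathbb E_Q[\delta\mid E]\ge a$, and (5) gives $a\le T_\alpha(\lambda)$.

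If $\lambda<0$, then $\delta$ is stochastically smaller under $Q$. Take $E$ to be a lower $(1-\alpha)$-tail event under $Q$. Then $\mathbb E_Q[\delta\mid E]\le b$, and (5) gives $b\ge T_{1-\alpha}(\lambda)$. The two cases together give $a\le B_\alpha$. □

**Remark 2.** The bound refines two familiar ones. Replacing $\pi_\alpha$ by $1$ gives a Chernoff bound, in the form of the entropic value at risk [Ahmadi-Javid, 2012]. Further, $J(\lambda)=s^2\lambda^2/2+o(\lambda^2)$ and $\mathrm{kl}(\pi\|\alpha)\sim(\pi-\alpha)^2/(2\alpha(1-\alpha))$ as $\pi\to\alpha$. Hence

$$B_\alpha\le\lim_{\lambda\downarrow0}T_\alpha(\lambda)=\tau+s\sqrt{(1-\alpha)/\alpha}, \tag{6}$$

which is Kallus' variance bound applied to (2). The function $J$ is borrowed from Herbst's argument in concentration of measure [Ledoux, 2001].

Adding the same independent noise to both outcomes changes neither $\delta$ nor $\Lambda$. The next theorem shows that $B_\alpha$ is exactly the guarantee that survives such noise.

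**Theorem 4.** *Let $F_0$ have a log-concave density, let $F_1$ be an expansion of $F_0$, and let both moment generating functions be finite on $\mathbb R$. Put $F_j^\sigma=F_j*\mathcal N(0,\sigma^2)$. Then $U_\alpha(F_0^\sigma,F_1^\sigma)$ is non-decreasing in $\sigma$, and*

$$\lim_{\sigma\to\infty}U_\alpha(F_0^\sigma,F_1^\sigma)=B_\alpha .$$

*In particular, for such arms no valid upper bound that depends only on $\Lambda$ is smaller than $B_\alpha$.*

*Proof.* See Appendix 5.2. □

For Gaussian arms, the bound reduces to one constant:

$$\kappa(\alpha)=\inf_{\alpha<\pi\le1}\frac{\log(\pi/\alpha)+\mathrm{kl}(\pi\|\alpha)}{\sqrt{2\,\mathrm{kl}(\pi\|\alpha)}}.$$

**Corollary 2.** *Let $F_0,F_1$ be Gaussian with standard deviations $\sigma_1>\sigma_0>0$, so that $s^2=\sigma_1^2-\sigma_0^2$. For $\alpha\le1/2$,*

$$\tau+s\,k(\alpha)<U_\alpha(F_0,F_1)\le\tau+s\,\kappa(\alpha).$$

*The right-hand side is the limit of $U_\alpha$ as $\sigma_0\to\infty$ with $\tau$ and $s$ fixed. For $\alpha>1/2$, the same holds with $\frac{1-\alpha}\alpha\kappa(1-\alpha)$ in place of $\kappa(\alpha)$.*

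*Proof.* See Appendix 5.3. □

The left-hand side is the deconvolution value. For Gaussian arms with $\sigma_1>\sigma_0$, independence is therefore not the worst case at any level.

**Remark 3 (Covariates).** Let Assumption M hold in almost every stratum. By (7) below, Theorem 3 gives $\mathbb E\,\mathrm{CVaR}_\alpha(\delta|X)\le\mathbb EB_\alpha(X)$ and

$$\mathrm{CVaR}_\alpha(\delta)\le\inf_\beta\Big\{\beta+\frac1\alpha\,\mathbb E\sup_{0<p<1}p\,\big(B_p(X)-\beta\big)\Big\}.$$

Suppose instead that almost every stratum satisfies (b) and has a deconvolution $\nu_X$, and let $D\mid X\sim\nu_X$. Theorem 2 and (7) give $C_{\delta|X}\le C_{D|X}$, and hence $C_\delta\le C_D$. The sharp upper bounds on the two estimands are then $\mathbb E\,\mathrm{CVaR}_\alpha(D|X)$ and $\mathrm{CVaR}_\alpha(D)$. One coupling attains both, at all levels.

## 3 Application

We return to the linear Gaussian example of Nussli and Roth, keeping its conditional marginals but dropping joint normality. Its strata differ only by translations of the arms. Corollary 2 therefore applies directly to $\mathbb E\,\mathrm{CVaR}_\alpha(\delta|X)$, with $\tau$ replaced by the average treatment effect (ATE). The table lists the rounded multipliers of $s$.

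| $\alpha$ | 0.5 | 0.25 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| Deconvolution $k(\alpha)$, not an upper bound | 0.80 | 1.27 | 1.75 | 2.06 | 2.67 |
| **Optimal constant $\kappa(\alpha)$** | **1.00** | **1.55** | **2.07** | **2.39** | **3.00** |
| Chernoff relaxation in Remark 2 | 1.18 | 1.67 | 2.15 | 2.45 | 3.03 |
| Variance bound (6) | 1.00 | 1.73 | 3.00 | 4.36 | 9.95 |

At small levels, the Chernoff relaxation already yields most of the gain over the variance bound. The entropy term is what makes the constant optimal.

Now take $\sigma_0=1$, $\sigma_1=1.05$ and $\alpha=0.05$. Measured from the ATE, the interval $[\psi_{lb},\psi_{ub}]$ is $[0.10,4.23]$. Assumption M makes the potential outcomes positively quadrant dependent, so $\psi_{id}$ is an upper bound [Tchen, 1980]. It equals $2.99$, and the variance bound equals $1.40$. Corollary 2 places the sharp upper endpoint between $0.66$ and $0.77$.

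The assumption thus removes most of the original interval. It still allows an excess risk more than six times that at $\psi_{lb}$.

## 4 Conclusion

We studied treatment risk when the effect is stochastically increasing in the untreated outcome. Independence is always the worst case exactly when the control distribution is a convolution factor of its own covariance kernel. This holds for exponential and Laplace outcomes and fails for Gaussian ones, for which we found the optimal replacement constant.

Practitioners with log-concave control outcomes can first check whether the quantile treatment effect is non-decreasing. If it is not, Assumption M is refuted. If it is, $\psi_{lb}$ is the sharp lower bound, and Theorem 2 or 3 supplies an upper bound under its respective conditions.

For a fixed control distribution violating (b), we do not obtain $U_\alpha$ in closed form, and $B_\alpha$ is sharp in the sense of Theorem 4. Finding that endpoint, and estimating the bounds from data, remain open.

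## 5 Appendix

### 5.1 External Theorems

**CVaR duality** [Rockafellar and Uryasev, 2002]. For integrable $Z$,

$$\mathrm{CVaR}_\alpha(Z)=\min_\beta\{\beta+C_Z(\beta)/\alpha\},\qquad C_Z(\beta)=\sup_{0<p<1}p\,\big(\mathrm{CVaR}_p(Z)-\beta\big). \tag{7}$$

In particular, $\mathbb E[Z\mid E]\le\mathrm{CVaR}_\alpha(Z)$ for every event $E$ of probability $\alpha$.

**Weighted Wiener lemma** [Gelfand et al., 1964]. Let $\mathcal A$ be the convolution algebra of measures $c\,\mathbf e+h(x)\,dx$, where $\mathbf e$ is the unit mass at zero and $\int(1+|x|)^2|h(x)|\,dx<\infty$. An element with $c\ne0$ whose Fourier transform has no real zero is invertible in $\mathcal A$.

### 5.2 Omitted Proofs

**Proof of Lemma 1**

For $h>0$ let $\Theta_h(u)=F_0(F_0^{-1}(u)+h)$, extended continuously to $[0,1]$. Its derivative is $f_0(z+h)/f_0(z)$ at $z=F_0^{-1}(u)$, where $f_0$ is the density. By log-concavity this derivative is non-increasing, so $\Theta_h$ is concave. We claim that $G$ is an expansion if and only if

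$$G(y+h)\le\Theta_h(G(y))\quad\text{for all }y\text{ and all }h>0. \tag{8}$$

Let $G$ be an expansion and $G(y)<u<u'<G(y+h)$. Then $F_0^{-1}(u')-F_0^{-1}(u)\le G^{-1}(u')-G^{-1}(u)\le h$, so $u'\le\Theta_h(u)$. Taking limits gives (8). The case $G(y)=G(y+h)$ is trivial.

Conversely, assume (8). Let $u<u'$, $y<G^{-1}(u)$ and $h=G^{-1}(u')-y$. Then $u'\le G(y+h)\le\Theta_h(u)$, so $F_0^{-1}(u')-F_0^{-1}(u)\le h$. Letting $y\uparrow G^{-1}(u)$ proves the claim.

By Jensen's inequality, (8) is preserved under mixtures. □

**Proof of Theorem 2**

Let $\mathcal D$ be the set of integrable functions that are densities of $F_0*K$ for some finite measure $K\ge0$. It is a translation-invariant convex cone, and (b) says that every $H_t$ lies in it. We start with three observations.

*First, $\mathcal D$ is closed in $L^1$.* If $F_0*K_n$ converges in $L^1$, these measures have bounded mass and are tight. The same then holds for the $K_n$, and any weak limit point $K$ represents the limit.

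*Second, no $\omega$ is a common zero of $\hat F_0$ and all $\hat H_t$.* Hoeffding's covariance identity gives

$$i\omega\hat H_t(\omega)=\mathbb E\big[e^{i\omega Y_0}\mathbb 1_{Y_0>t}\big]-S_0(t)\hat F_0(\omega).$$

At a common zero, the complex measure $e^{i\omega y}F_0(dy)$ would vanish on every half-line, which is impossible.

*Third, if $\delta$ is as in (1) and $Y_0+\delta\sim F_0*\nu$, then*

$$\big(F_0*(C_\nu-C_\delta)\big)(y)=\mathbb E\int\operatorname{Cov}\big(\mathbb 1_{d(Y_0,V)>r},\,\mathbb 1_{Y_0>y-r}\mid V\big)\,dr. \tag{9}$$

Here $C_\nu-C_\delta$ is continuous and integrable, because the two laws have equal means and finite variances. To prove (9), let $Y_0'\sim F_0$ be independent of $\delta$. The left side equals $C_{Y_0+\delta}(y)-C_{Y_0'+\delta}(y)$. Now apply $(z+\delta-y)_+=\int\mathbb 1_{\delta>r}\mathbb 1_{z>y-r}\,dr$ to both terms.

*(b) implies (a).* The set $\{d(\cdot,v)>r\}$ is, up to an $F_0$-null set, an upper half-line. As a function of $y$, each covariance in (9) is therefore zero, a translate of some $H_t$, or an $L^1$-limit of such translates. The last case arises for closed half-lines. Each covariance thus lies in the closed convex cone $\mathcal D$, and so does their integral.

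Hence $F_0*(C_\nu-C_\delta)=F_0*K$ for some $K\ge0$. By (b), a zero of $\hat F_0$ would be a zero of every $\hat H_t$, so $\hat F_0$ has no zeros. Cancelling it gives $C_\nu-C_\delta\ge0$. By (7), $\mathrm{CVaR}_\alpha(\delta)\le\mathrm{CVaR}_\alpha(\nu)$, and the independent coupling attains equality.

*(a) implies (b).* Let $\omega_0\in(0,\infty]$ be the first positive zero of $\hat F_0$. Let $w$ be a Schwartz probability density whose Fourier transform has compact support in $(-\omega_0,\omega_0)$. We first show that

$$H_t*w\in\mathcal D\quad\text{for every }t. \tag{10}$$

Choose a Schwartz function $\chi$ such that $0\le\hat\chi\le1$, $\hat\chi=1$ on the support of $\hat w$, and $\hat\chi$ has compact support in $(-\omega_0,\omega_0)$. Let $\check F_0$ be the law of $-Y_0$. The element $u=\mathbf e-\chi+\chi*F_0*\check F_0$ of $\mathcal A$ has transform $1-\hat\chi+\hat\chi|\hat F_0|^2>0$, so it is invertible. The function $n_0=\operatorname{Re}(w*\check F_0*u^{-1})$ satisfies

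$$F_0*n_0=w,\qquad\int(1+x^2)|n_0(x)|\,dx<\infty .$$

Fix $c>0$, and let $n$ be the convolution of $n_0$ with the law of $Y_0+c\mathbb 1_{Y_0>t}$. If $W\sim w$ is independent of $Y_0$, then $Y_0+W+c\mathbb 1_{Y_0>t}$ has density $F_0*n$. Split $n=n_+-n_-$ into its positive and negative parts, and put $\gamma=\int n_-$.

With probability $1/(1+\gamma)$, set $\delta=W+c\mathbb 1_{Y_0>t}$. Otherwise draw $\delta$ from $n_-/\gamma$ independently of $Y_0$. This coupling is admissible, and $Y_0+\delta\sim F_0*\nu$ for the law $\nu=n_+/(1+\gamma)$, which has finite variance.

By (a) and (7), $C_\nu-C_\delta\ge0$, so the left side of (9) lies in $\mathcal D$. The right side equals $(1+\gamma)^{-1}\int_0^c(H_t*w)(y-r)\,dr$. Multiplying by $(1+\gamma)/c$ and letting $c\downarrow0$ proves (10).

Next we show that $\omega_0=\infty$. The measure $K$ representing $H_t*w$ has mass $\hat H_t(0)$, so (10) gives $|\hat H_t\hat w|\le\hat H_t(0)|\hat F_0|$. Fix a Schwartz probability density $w_1$ with transform supported in $[-1,1]$, and let $w_\varepsilon(x)=\varepsilon w_1(\varepsilon x)$. For $0<\omega<\omega_0$ and $\varepsilon<\min(\omega,\omega_0-\omega)$, the density $w(x)=w_\varepsilon(x)(1+\cos\omega x)$ is allowed in (10) and has $\hat w(\omega)=1/2$. Therefore

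$$|\hat H_t(\omega)|\le2\hat H_t(0)\,|\hat F_0(\omega)|\qquad(0<\omega<\omega_0).$$

If $\omega_0$ were finite, it would be a common zero of $\hat F_0$ and all $\hat H_t$, contradicting the second observation.

Thus (10) applies to every $w_\varepsilon$. As $\varepsilon\to\infty$, $H_t*w_\varepsilon\to H_t$ in $L^1$, so $H_t\in\mathcal D$. □

**Proof of Corollary 1**

(i) Condition (b) is invariant under translation, so assume (3). We use the principle from potential theory that a minimum of excessive functions is excessive. By (3), the functions $F_0$ and $S_0$ satisfy

$$(1-p)\,G_p*F_0\le F_0,\qquad(1-p)\,G_p*S_0\le S_0 .$$

Since $H_t$ is a minimum of non-negative multiples of these two functions, $h=(H_t-(1-p)G_p*H_t)/p$ is non-negative. By (3), $F_0*h=G_p*H_t$, so $G_p*H_t\in\mathcal D$.

As $p\downarrow0$, we have $\hat G_p=\hat F_0/(p+(1-p)\hat F_0)\to1$ near the origin, so $G_p$ converges weakly to $\mathbf e$. Hence $G_p*H_t\to H_t$ in $L^1$, and (b) follows.

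(ii) An asymmetric Laplace law with $c_0=0$ has transform $1/(1+\xi)$, where $\xi(\omega)=c_1c_2\omega^2-i(c_1-c_2)\omega$. It satisfies (3) with the asymmetric Laplace law whose transform is $1/(1+p\xi)$. So (i) applies.

Conversely, let $f_0$ be log-concave, put $M=\sup f_0$, and assume (b). The function $I=f_0\circ F_0^{-1}$ is concave and non-negative on $(0,1)$. For $t$ in the interior of the support, it follows that

$$f_0(y)\ge h_t(y):=f_0(t)\min\Big\{\frac{F_0(y)}{F_0(t)},\frac{S_0(y)}{S_0(t)}\Big\}=f_0(t)\frac{H_t(y)}{H_t(t)}.$$

By (b) and the continuity of $H_t$, we have $H_t(t)\le M\int H_t$. Hence $\|f_0-h_t\|_1=1-\int h_t\le1-f_0(t)/M$.

If $f_0$ has an interior mode $t$, then $f_0=h_t$ almost everywhere. So $F_0'$ is proportional to $F_0$ to the left of $t$ and to $S_0$ to the right of $t$, which makes $F_0$ asymmetric Laplace. Otherwise $f_0(t)\to M$ as $t$ tends to a finite endpoint of the support. In the limit, $f_0=MS_0$ or $f_0=MF_0$ on the support. Then $F_0$ is a shifted exponential law or its reflection.

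(iii) Under (b), $H_t=f_0*K_t$ would be continuously differentiable. But its derivative jumps by $-f_0(t)$ at $t$, and $f_0(t)>0$ for some $t$. □

**Proof of Theorem 4**

*Step 1: monotonicity.* Let $(Y_0,\delta)$ satisfy Assumption M, and let $N$ be an independent Gaussian variable. The law of $Y_0$ given $Y_0+N=y$ increases with $y$ in likelihood ratio order. Hence $(Y_0+N,\delta)$ also satisfies Assumption M. It follows that $U_\alpha(F_0^\sigma,F_1^\sigma)$ is non-decreasing in $\sigma$, and by Theorem 3 it lies in $[\tau,B_\alpha]$. Convolution preserves log-concavity, so Theorem 1 shows that $F_1^\sigma$ is an expansion of $F_0^\sigma$.

We may assume $B_\alpha>\tau$. Fix $a\in(\tau,B_\alpha)$ and put $b=(\tau-\alpha a)/(1-\alpha)<\tau$. By (4),

$$a<\inf_{\lambda>0}T_\alpha(\lambda),\qquad b>\sup_{\lambda<0}T_{1-\alpha}(\lambda). \tag{11}$$

We will split the population into two groups of sizes $\alpha$ and $1-\alpha$, whose effects are typically close to $a$ and $b$. In the far tails, the effects will be adjusted monotonically so that the treated law is matched exactly.

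*Step 2: the marginal constraint.* For $\eta\ge0$ define

$$g(\eta,\lambda,r)=\mathbb E\int_0^{Y_0+r}e^{\lambda z-\eta z^2/2}\,dz,\qquad R(\eta,\lambda)=\mathbb E\int_0^{Y_1}e^{\lambda z-\eta z^2/2}\,dz .$$

These functions and their derivatives in $\lambda$ and $r$ are jointly continuous, including at $\eta=0$, and $\partial_rg>0$. For $\eta=\sigma^{-2}$,

$$\begin{aligned}F_0^\sigma(y-r)&=\Phi(y/\sigma)-\sigma^{-1}\phi(y/\sigma)\,g(\eta,\eta y,r),\\ F_1^\sigma(y)&=\Phi(y/\sigma)-\sigma^{-1}\phi(y/\sigma)\,R(\eta,\eta y).\end{aligned} \tag{12}$$

Let $\ell_\eta(\lambda)$ be the solution $r$ of $g(\eta,\lambda,r)=R(\eta,\lambda)$. It is jointly continuous in $(\eta,\lambda)$. For $\eta>0$, (12) gives

$$\ell_\eta(\eta y)=y-(F_0^\sigma)^{-1}(F_1^\sigma(y)),$$

which is non-decreasing in $y$ by Step 1. For $\eta=0$ we have $\ell_0(\lambda)=\Lambda(\lambda)/\lambda$, with $\ell_0(0)=\tau$.

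Since $|T_p(\lambda)-\ell_0(\lambda)|\le\log(1/p)/|\lambda|$, (11) yields a number $\bar\lambda>0$ such that $\ell_\eta(-\bar\lambda)<b$ and $\ell_\eta(\bar\lambda)>a$ for all small $\eta\ge0$.

*Step 3: the two effect profiles.* Let $\Gamma$ be the polygonal curve in $\mathbb R^2$ that follows the diagonal up to $(b,b)$, passes through $(a,b)$ to $(a,a)$, and then follows the diagonal again. Let $\Gamma_0$ be the union of its two closed middle segments. The function

$$\Psi(\eta,\lambda,d_1,d_2)=\alpha g(\eta,\lambda,d_1)+(1-\alpha)g(\eta,\lambda,d_2)-R(\eta,\lambda)$$

increases strictly along $\Gamma$. It has a unique zero $(d_1^\eta(\lambda),d_2^\eta(\lambda))$ on $\Gamma$, which depends continuously on $(\eta,\lambda)$. This zero lies on $\Gamma_0$ if $\ell_\eta(\lambda)\in[b,a]$, and otherwise both coordinates equal $\ell_\eta(\lambda)$. At $\eta=\lambda=0$ it is $(a,b)$.

*Step 4: at $\eta=0$, $\partial_\lambda\Psi<0$ at every zero on $\Gamma_0$.* Put

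$$m(\lambda)=\lambda^{-1}\log\big(\alpha e^{\lambda d_1}+(1-\alpha)e^{\lambda d_2}\big),$$

extended smoothly to $\lambda=0$. Then $\Psi=g(0,\lambda,m)-g(0,\lambda,\ell_0)$. So $\Psi$ has the sign of $m-\ell_0$, and at a zero $\partial_\lambda\Psi$ has the sign of $m'-\ell_0'$. For $\lambda\ne0$, differentiation gives

$$\lambda^2(m'-\ell_0')=\mathrm{kl}(\pi\|\alpha)-J(\lambda),\qquad\pi=\alpha e^{\lambda(d_1-m)}.$$

We check that $m'<\ell_0'$ at three kinds of zeros on $\Gamma_0$.

- If $\lambda>0$ and $d_1=a$, then $\pi=\alpha e^{\lambda a-\Lambda(\lambda)}$. Since $m\le a<T_\alpha(\lambda)$, we have $\alpha\le\pi<\pi_\alpha(J(\lambda))$. Hence $\mathrm{kl}(\pi\|\alpha)<J(\lambda)$.
- If $\lambda<0$ and $d_2=b$, then $1-\pi=(1-\alpha)e^{\lambda b-\Lambda(\lambda)}$. Since $m\ge b>T_{1-\alpha}(\lambda)$, we have $1-\alpha\le1-\pi<\pi_{1-\alpha}(J(\lambda))$. Hence $\mathrm{kl}(\pi\|\alpha)=\mathrm{kl}(1-\pi\|1-\alpha)<J(\lambda)$.
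- If $\lambda=0$, the zero is $(a,b)$. Then $2m'(0)=\alpha(a-\tau)^2/(1-\alpha)<s^2=2\ell_0'(0)$, by (6).

Apply these cases with $(d_1,d_2)$ fixed at the corner $(a,b)$. The function $m-\ell_0$ then has a negative derivative at each of its zeros, so $\lambda=0$ is its only zero. At the corner, $\Psi$ is therefore negative for $\lambda>0$ and positive for $\lambda<0$. Thus a zero on $\Gamma_0$ has $d_1=a$ when $\lambda>0$, and $d_2=b$ when $\lambda<0$. The three cases are exhaustive.

*Step 5: the coupling.* By compactness and Step 4, for all small $\eta>0$ we have $\partial_\lambda\Psi<0$ at every zero in $[-\bar\lambda,\bar\lambda]\times\Gamma_0$. On this compact set, $|\partial_\lambda\Psi|$ is bounded and the slope of $\Psi$ along $\Gamma_0$ is bounded away from zero, uniformly for small $\eta$.

Now apply the mean value theorem between nearby zeros. On the interval $\{\lambda:\ell_\eta(\lambda)\in[b,a]\}$, the zero moves forward along $\Gamma_0$ as $\lambda$ increases, with a Lipschitz constant independent of $\eta$. Outside this interval, both coordinates equal $\ell_\eta$. For small $\eta$, each $d_j^\eta$ is therefore non-decreasing on $\mathbb R$, and

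$$z_j(y)=y-d_j^\eta(\eta y)$$

is an increasing bijection of $\mathbb R$.

Let $\tilde Y_0\sim F_0^\sigma$. Let $V$ be independent of it and equal to $1$ with probability $\alpha$ and to $2$ otherwise. Set $\tilde Y_1=z_V^{-1}(\tilde Y_0)$. By (12) and $\Psi=0$,

$$\mathbb P(\tilde Y_1\le y)=\alpha F_0^\sigma(z_1(y))+(1-\alpha)F_0^\sigma(z_2(y))=F_1^\sigma(y).$$

The effect $\tilde\delta=d_V^\eta(\eta\tilde Y_1)$ has the form (1), so this coupling is admissible.

As $\sigma\to\infty$, $\eta\tilde Y_1\to0$ in probability. Given $V=1$, it follows that $\tilde\delta\to a$ in probability. By (2), $\mathbb E\tilde\delta^2\le\tau^2+s^2$, which gives uniform integrability. Hence

$$\mathrm{CVaR}_\alpha(\tilde\delta)\ge\mathbb E[\tilde\delta\mid V=1]\longrightarrow a .$$

Letting $a\uparrow B_\alpha$ completes the proof. □

### 5.3 Details Gaussian Outcomes

**Proof of Corollary 2**

*The upper bound and the limit.* Here $\Lambda(\lambda)=\tau\lambda+s^2\lambda^2/2$ and $J=s^2\lambda^2/2$, so

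$$T_p(\lambda)=\tau+\operatorname{sign}(\lambda)\,s\,\frac{J+\log(\pi_p(J)/p)}{\sqrt{2J}}.$$

For $J\ge\log(1/p)$, we have $\pi_p(J)=1$ and the fraction increases in $J$. For smaller $J$, substitute $J=\mathrm{kl}(\pi\|p)$. The infimum of the fraction is thus $\kappa(p)$, and

$$B_\alpha=\tau+s\min\Big\{\kappa(\alpha),\ \frac{1-\alpha}\alpha\,\kappa(1-\alpha)\Big\}. \tag{13}$$

As in (6), $\kappa(p)\le z_p:=\sqrt{(1-p)/p}$. We show that equality holds for $p\ge1/2$. Let $Z$ be the two-point variable with mean zero and variance one that equals $z_p$ with probability $p$, and let $\Lambda_Z$ be its cumulant generating function. Tilting by $e^{\lambda Z}$ with $\lambda>0$ raises the probability of $z_p$ to $\pi=pe^{\lambda z_p-\Lambda_Z(\lambda)}\ge p\ge1/2$. This lowers the variance, so $\Lambda_Z''\le1$ on $[0,\infty)$. Consequently

$$\Lambda_Z(\lambda)\le\lambda^2/2,\qquad\mathrm{kl}(\pi\|p)=\int_0^\lambda u\,\Lambda_Z''(u)\,du\le\lambda^2/2 .$$

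Hence $\pi_p(\lambda^2/2)\ge\pi\ge pe^{\lambda z_p-\lambda^2/2}$ for all $\lambda>0$, which says that $\kappa(p)\ge z_p$.

The minimum in (13) is therefore its first entry for $\alpha\le1/2$ and its second entry for $\alpha>1/2$. Theorems 3 and 4 give the upper bound and the limit.

*The strict lower bound.* Let $\nu_1$ and $\nu_2$ be $\mathcal N(\tau,s^2)$ conditioned on its upper $\alpha$-tail and its lower $(1-\alpha)$-tail. Put $G_j=F_0*\nu_j$, so that $\alpha G_1+(1-\alpha)G_2=F_1$. For Gaussian $F_0$, the function $I=f_0\circ F_0^{-1}$ is strictly concave. Jensen's inequality gives

$$0<G_j'(y)=\int I(F_0(y-r))\,\nu_j(dr)<I(G_j(y))\quad\text{for all }y.$$

Let $\zeta\ge0$ be smooth and compactly supported, with $\int\zeta=1$. For small $\varepsilon>0$, the functions

$$\tilde G_1=G_1-\varepsilon\zeta/\alpha,\qquad\tilde G_2=G_2+\varepsilon\zeta/(1-\alpha)$$

are distribution functions with the same mixture $F_1$, and they still satisfy $0<\tilde G_j'<I(\tilde G_j)$. Thus $(\tilde G_j^{-1})'>1/I=(F_0^{-1})'$, so both are expansions of $F_0$.

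With $V$ as in Step 5, the coupling $Y_1=\tilde G_V^{-1}(F_0(Y_0))$ is admissible, and

$$\mathrm{CVaR}_\alpha(\delta)\ge\mathbb E[\delta\mid V=1]=\tau+s\,k(\alpha)+\varepsilon/\alpha .\qquad\square$$

## References

A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, 155, 2012.

Y. Fan and S. S. Park. Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory*, 26, 2010.

B. R. Frandsen and L. J. Lefgren. Partial identification of the distribution of treatment effects with an application to the Knowledge is Power Program (KIPP). *Quantitative Economics*, 12, 2021.

I. Gelfand, D. Raikov, and G. Shilov. *Commutative Normed Rings*. Chelsea, 1964.

J. J. Heckman, J. Smith, and N. Clements. Making the most out of programme evaluations and social experiments: Accounting for heterogeneity in programme impacts. *Review of Economic Studies*, 64, 1997.

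N. Kallus. Treatment effect risk: Bounds and inference. *Management Science*, 69, 2023. Theorem numbers follow arXiv:2201.05893.

J. H. Kim. Identifying the distribution of treatment effects under support restrictions. arXiv:1410.5885, 2014.

L. B. Klebanov, G. M. Maniya, and I. A. Melamed. A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables. *Theory of Probability and Its Applications*, 29, 1984.

M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

E. L. Lehmann. Some concepts of dependence. *Annals of Mathematical Statistics*, 37, 1966.

T. Lewis and J. W. Thompson. Dispersive distributions, and the connection between dispersivity and strong unimodality. *Journal of Applied Probability*, 18, 1981.

E. Nussli and V. Roth. Treatment effect risk: Bounds and inference. Preprint, ETH Zürich.

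R. N. Pillai and E. Sandhya. Distributions with complete monotone derivative and geometric infinite divisibility. *Advances in Applied Probability*, 22, 1990.

R. A. J. Post and E. R. van den Heuvel. On the distribution of individual causal effects of binary exposures using latent variable models. arXiv:2210.16563, 2022.

R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26, 2002.

A. H. Tchen. Inequalities for distributions with given marginals. *Annals of Probability*, 8, 1980.
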